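\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\tmin}{\theta_{\min}}
\newcommand{\tmax}{\theta_{\max}}

\begin{document}

\title{Which Copula Quadrant Similarities Can Occur?\\
Euclidean Distances and Pairwise Clayton, Galambos and Gumbel Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Tail similarity among many anomaly detectors is often fitted one pair at a time, with no guarantee that the fitted pairs belong to one joint distribution. We ask which matrices $(\theta_{ij})$ admit a random vector whose pairs are exactly survival Clayton, with these parameters, on an upper quadrant $[q,1]^2$. We answer this in every dimension, up to an additive constant. If the numbers $1/\theta_{ij}$ are Euclidean distances, such a vector exists for $q$ close enough to $1$. If such a vector exists for any $q<1$, then adding at most $2/3$ to each $\theta_{ij}$ gives a matrix of that form. Hence all positive multiples of a matrix can be realized, each on some quadrant, exactly when its reciprocals are Euclidean distances. The quadrant cannot be dispensed with: when such a matrix is multiplied by $\lambda\to\infty$, a level $q$ of order $(\log\lambda)/\lambda$ is sufficient, and for $25$ equally spaced points it is necessary. The proof constructs stationary isotropic max-stable fields on Hilbert space in which every pair has exactly a Galambos copula, or every pair has exactly a Gumbel copula, with dependence falling from complete dependence to independence as the distance grows.
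\end{abstract}

\section{Introduction}
An ensemble of anomaly detectors is easier to design when one knows which detectors flag the same observations. \citet{DM} measure this by fitting a survival Clayton copula to the upper quadrant of each pair of scores. The fitted parameters are collected in a matrix, which is then embedded and clustered as though it described a geometry of detectors.

Two questions lie behind this procedure. Can all of the pairwise models be true at once? If they are, what geometry does the matrix have? The first is a case of the compatibility problem for bivariate margins \citep[Chapter 3]{Joe}. It also arises in survival analysis and spatial extremes, whenever a Clayton or logistic parameter is allowed to change from pair to pair. For Gaussian pairs both questions are settled by positive semidefiniteness. We prove a counterpart for the Clayton quadrant model and for two classical extreme value copulas, the Galambos (negative logistic) and the Gumbel (logistic).

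\paragraph{Related Methods.}
The standard joint models with all pairs in one of these families are the nested models \citep{Tawn,Joe,McNeil}. They require $\theta_{ij}\ge\min(\theta_{il},\theta_{lj})$, so $d$ variables have at most $d-1$ distinct parameters. Vine copulas have $d(d-1)/2$ parameters, but in general only $d-1$ of their pairs stay in the chosen family. The spatial copula of \citet{BAC} varies continuously with distance, but its pairs only resemble the Clayton. \citet{DKQ} characterize the compatibility of three arbitrary copulas through the existence of suitable conditional copulas.

More is known when one number is prescribed for each pair. For Spearman's rho, positive semidefiniteness suffices only in low dimensions \citep{WWW,WZ}. Tail dependence coefficients are tied to Bernoulli vectors and $\ell_1$ metrics, and deciding their compatibility is NP-complete \citep{EHW,JNS}.

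The closest construction is that of \citet{EKS}. They mix the Gaussian-based max-stable fields of \citet{HR} and \citet{KSdH} over a random variogram, and so realize many tail correlation functions. Our fields are mixtures of this kind, chosen to match each bivariate law in full. To our knowledge, max-stable fields with exactly Gumbel or exactly Galambos pairs and a continuously varying parameter were not known to exist.

\paragraph{Our Approach.}
\citet{BKS} showed that the logarithm of a ratio of gamma variables is a normal variance-mean mixture, whose mixing variable is a weighted series of exponentials. This represents a single Galambos or Gumbel pair. We show that one sequence of exponentials can serve all pairs at once, because each weight is a variogram as a function of the two locations. A correction by mixed derivatives then turns the limiting Galambos tail into an exact Clayton quadrant.

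The contributions are: (i) explicit Galambos and Gumbel random fields on any Hilbert space; (ii) necessary and sufficient conditions for compatibility that differ by an additive constant, independent of the dimension, and coincide for matrices that stay compatible under rescaling; (iii) the worst-case order of the quadrant level that is needed under strong dependence.

\section{Copula Definitions}
A copula is a distribution function with standard uniform margins. A \emph{similarity matrix} $\Theta$ is a symmetric array of numbers $\theta_{ij}\in(0,\infty)$, indexed by $i\ne j$ in $\{1,\dots,d\}$. Its smallest and largest entries are $\tmin$ and $\tmax$. We call $\Theta$ \emph{Euclidean} if
\[
\theta_{ij}=1/\|s_i-s_j\|
\]
for some distinct points $s_1,\dots,s_d$ of a Euclidean space.

\subsection{Copula Families}
The Clayton copula with parameter $\theta>0$ is
\[
C_{\text{Clay}}(u,v\,|\,\theta)=(u^{-\theta}+v^{-\theta}-1)^{-1/\theta}.
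\]
The Galambos copula ($\theta>0$) and the Gumbel copula ($\theta>1$) have the form $uv\exp\Lambda(-\log u,-\log v)$, where $\Lambda$ is, respectively,
\begin{equation}\label{eq:Lambda}
\Lambda^+(x,y\,|\,\theta)=(x^{-\theta}+y^{-\theta})^{-1/\theta},\qquad
\Lambda^-(x,y\,|\,\theta)=x+y-(x^{\theta}+y^{\theta})^{1/\theta}.
\end{equation}
We call $\Theta$ \emph{Galambos compatible} if some random vector with uniform margins has, for all $i\ne j$, the Galambos copula with parameter $\theta_{ij}$ as its $(i,j)$ margin. \emph{Gumbel compatible} is defined in the same way, for $\tmin>1$.

\subsection{Quadrant Compatibility}
For $0\le q<1$, we call $\Theta$ \emph{$q$-compatible} if some random vector $U$ with uniform margins satisfies
\begin{equation}\label{eq:compat}
P(U_i>u,\,U_j>v)=C_{\text{Clay}}(1-u,1-v\,|\,\theta_{ij})
\quad\text{for all } i\ne j \text{ and } u,v\in[q,1).
\end{equation}
This says that the quadrant model of \citet{DM} is correctly specified for every pair. The condition becomes weaker as $q$ increases, and $q=0$ is the classical compatibility problem for Clayton copulas. Let $q^*(\Theta)$ be the infimum of the levels at which $\Theta$ is compatible, with $q^*(\Theta)=1$ if there are none.

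In all three models the upper tail function
\begin{equation}\label{eq:tail}
\Lambda_{ij}(x,y)=\lim_{p\downarrow0}p^{-1}P(U_i>1-px,\;U_j>1-py)
\end{equation}
exists. It is $\Lambda^+(x,y\,|\,\theta_{ij})$ in the Clayton and Galambos models, and $\Lambda^-(x,y\,|\,\theta_{ij})$ in the Gumbel model.

\subsection{Variograms}
A symmetric kernel $\gamma$ that vanishes on the diagonal is a \emph{variogram} if $\sum_{i,j}c_ic_j\gamma(s_i,s_j)\le0$ whenever $\sum_ic_i=0$. It is \emph{strict} if the sum is negative for distinct points and $c\neq0$. Variograms are exactly the squared distances of configurations in Hilbert space \citep{Schoenberg}. Equivalently, they are the kernels $\frac12\E(G(s)-G(t))^2$ of centered Gaussian fields $G$. In particular, one eigenvalue computation on the matrix $(\theta_{ij}^{-2})$, with zero diagonal, decides whether $\Theta$ is Euclidean.

\section{Methodology}
We first build a joint model for the limiting tails, and then return to a finite quadrant. All proofs are in the Appendix.

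\subsection{Random Fields with Prescribed Pairs}
Let $\Hs$ be a real Hilbert space. The sign $+$ refers to the Galambos case and the sign $-$ to the Gumbel case. Convert a distance $r>0$ into a parameter by
\[
\theta_+(r)=\frac1r,\qquad \theta_-(r)=\frac12+\sqrt{\frac14+\frac1{r^2}},
\]
so that $\theta_-(\theta_--1)=r^{-2}$. For $k=1,2,\dots$ put $\gamma_k(s,s)=0$ and
\begin{equation}\label{eq:gamma}
\gamma_k(s,t)=\frac1{k\theta(k\theta\pm1)},\qquad\text{where }\theta=\theta_\pm(\|s-t\|).
\end{equation}
Each $\gamma_k$ is a variogram (Lemma \ref{lem:vario}). Take independent centered Gaussian fields $G_k$ with $G_k(0)=0$ and variograms $\gamma_k$. Independently, take independent standard exponential variables $E_k$, and set
\begin{equation}\label{eq:W}
W(s)=\exp\sum_{k\ge1}\Big(\sqrt{E_k}\,G_k(s)-E_k\gamma_k(s,0)\Big).
\end{equation}
The series converges almost surely for each $s$, since $\gamma_k(s,0)=O(k^{-2})$. Following \citet{deHaan}, let $W_1,W_2,\dots$ be independent copies of $W$, let $P_1<P_2<\cdots$ be an independent unit Poisson process, and define
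\[
Z(s)=\max_{n\ge1}W_n(s)/P_n .
\]

\begin{theorem}\label{thm:field}
The field $Z$ is max-stable with unit Fr\'echet margins, and its finite-dimensional laws are invariant under the isometries of $\Hs$. For all $s\ne t$, the copula of $(Z(s),Z(t))$ is exactly Galambos with parameter $\theta_+(\|s-t\|)$ in the $+$ case, and exactly Gumbel with parameter $\theta_-(\|s-t\|)$ in the $-$ case.
\end{theorem}

\subsection{Compatible Similarity Matrices}
The next theorem extends this construction to the Clayton quadrant model. It also shows that every compatible matrix is within a fixed distance of one that we construct.

\begin{theorem}\label{thm:main}
Let $\Theta$ be a similarity matrix of any size.
\begin{enumerate}
\item[(a)] If $\Theta$ is Euclidean, then it is $q$-compatible for some $q<1$, and it is Galambos compatible.
\item[(b)] If $\Theta$ is $q$-compatible for some $q<1$, or is Galambos compatible, then there is a Euclidean similarity matrix $\Theta'$ with
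\[
\theta_{ij}\le\theta'_{ij}\le\theta_{ij}+\tfrac23\qquad\text{for all }i\ne j.
\]
\item[(c)] If $\theta_{ij}=\theta_-(\|s_i-s_j\|)$ for distinct points $s_i$ of a Euclidean space, then $\Theta$ is Gumbel compatible. If $\Theta$ is Gumbel compatible, then there are such points with
\[
\theta_{ij}\le\theta_-(\|s_i-s_j\|)\le\theta_{ij}+1\qquad\text{for all }i\ne j.
\]
\end{enumerate}
\end{theorem}

The necessary conditions assume nothing about the joint law beyond its pairs. They are most informative when the similarities are large. We do not know the best constant in (b), but it cannot be zero.

\begin{proposition}\label{prop:gap}
If $\Theta$ is Euclidean, then every similarity matrix close enough to $\Theta$ is $q$-compatible for some $q<1$. In particular, some compatible matrices have reciprocals that violate the triangle inequality.
\end{proposition}

\subsection{Choice of Quadrant}
The level $q$ in Theorem \ref{thm:main}(a) depends on $\Theta$. For strongly similar detectors the quadrant can be almost the whole square, but in general it cannot be all of it.

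\begin{theorem}\label{thm:q}
(a) If $\Theta$ is Euclidean, then for all sufficiently large $\lambda$,
\[
q^*(\lambda\Theta)\le\frac{12}{\tmin}\cdot\frac{\log\lambda}{\lambda}.
\]
(b) If $d=25$ and $\theta_{ij}=1/|i-j|$, then for all sufficiently large $\lambda$,
\[
q^*(\lambda\Theta)\ge\frac15\cdot\frac{\log\lambda}{\lambda}.
\]
In particular, no random vector has full Clayton copulas with these parameters $\lambda/|i-j|$.
\end{theorem}

The additive constant of Theorem \ref{thm:main} disappears under rescaling, which gives an exact characterization.

\begin{corollary}\label{cor}
For a similarity matrix $\Theta$, the following are equivalent.
\begin{enumerate}
\item[(i)] $\Theta$ is Euclidean.
\item[(ii)] For every $\lambda>0$, the matrix $\lambda\Theta$ is $q$-compatible for some $q<1$.
\item[(iii)] For every $q\in(0,1)$, the matrix $\lambda\Theta$ is $q$-compatible for all large $\lambda$.
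\item[(iv)] For every $\lambda>0$, the matrix $\lambda\Theta$ is Galambos compatible.
\end{enumerate}
If they fail, then for all large $\lambda$ the matrix $\lambda\Theta$ is not Galambos compatible and is not $q$-compatible for any $q<1$.
\end{corollary}

\section{Examples}
\subsection{A Hub and Three Detectors}\label{sec:hub}
Suppose detector $0$ has similarity $10$ with each of detectors $1,2,3$, and these have similarity $5$ with one another. Every triple is Euclidean, and so is compatible on some quadrant. The four together are compatible on none. Otherwise Theorem \ref{thm:main}(b) would give points with $\|s_i-s_0\|\le1/10$ and $\|s_i-s_j\|\ge3/17$ for distinct $i,j\ge1$. This is impossible, because
\[
\frac{27}{289}\le\sum_{1\le i<j\le3}\|s_i-s_j\|^2\le3\sum_{i=1}^3\|s_i-s_0\|^2\le\frac9{100}
\]
and $27/289>9/100$.

The quadrant probabilities alone do not reveal the conflict. At $q=3/4$, the Clayton probability that one detector exceeds $q$, given that another does, is $c(\theta)=(2-4^{-\theta})^{-1/\theta}$. We have $c(10)^2\le c(5)\le c(10)$. On the event that the hub exceeds $q$, let each other detector do so with probability $c(10)$. Mix independent and identical indicators so that two of them do so together with probability $c(5)$. Place their remaining exceedances on disjoint events outside that of the hub. All six quadrant probabilities then have their Clayton values.

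\subsection{Spatial and Archimedean Models}
Let $v(s-t)$ be a variogram on $\R^n$ with $v(h)>0$ for $h\ne0$, such as $\|h\|^\alpha$ with $0<\alpha\le2$. Since it is a squared Hilbert distance, Theorem \ref{thm:field} gives a stationary max-stable field $Z$ on $\R^n$ whose copula at lag $h$ is Gumbel with $\theta(\theta-1)=1/v(h)$. It also gives one whose copula at lag $h$ is Galambos with $\theta=v(h)^{-1/2}$.

Now let $\Xi>0$ be independent of the Gumbel field $Z$, with Laplace transform $\psi$, and put $U(s)=\psi\big(1/(\Xi Z(s))\big)$. Conditioning on $\Xi$ shows that $(U(s),U(s+h))$ has the copula
\[
\psi\Big(\big(\psi^{-1}(u_1)^\theta+\psi^{-1}(u_2)^\theta\big)^{1/\theta}\Big),\qquad\theta(\theta-1)=1/v(h).
\]
So every outer power Archimedean family with a completely monotone generator extends to a stationary field, with no nesting tree.

\section{Discussion}
When the quadrant model holds for all pairs, the reciprocal of the similarity is a natural distance between detectors. By Theorem \ref{thm:main}(b), it embeds in Euclidean space with distortion at most $1+2/(3\tmin)$, however many detectors there are. Conversely, every configuration of distinct points occurs on some quadrant. These are statements about population parameters. Estimates from a misspecified model need not obey them.

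\textbf{Comparison with $\chi$.}
The tail coefficient $\chi=2^{-1/\theta}$ records only the limiting fraction of shared extremes, and its compatibility is governed by $\ell_1$ metrics \citep{JNS}. Prescribing the Clayton shape as well replaces $\ell_1$ by $\ell_2$ under strong dependence. The hub of Section \ref{sec:hub} is a tree metric that separates the two.

\textbf{Comparison with nested copulas.}
For a nested model, $1/\theta_{ij}$ is an ultrametric. Ultrametrics are Euclidean and have $d-1$ free parameters, while Euclidean matrices have $d(d-1)/2$. Nested Clayton models do have the advantage of being valid at $q=0$.

Two problems remain open. We have not located the exact boundary of the compatible set inside the additive gap. We also have not characterized compatibility at $q=0$, where Theorem \ref{thm:q}(b) shows that further constraints appear.

\appendix
\begin{center}\textbf{Appendix}\end{center}

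\section{The Random Fields}
\begin{lemma}\label{lem:vario}
For either sign, each $\gamma_k$ in \eqref{eq:gamma} is a variogram on $\Hs$. For the sign $+$ it is strict.
\end{lemma}

\begin{proof}
Write $w=\|s-t\|^2$. For the signs $+$ and $-$, respectively,
\[
\frac1{\gamma_k}=\frac{k^2}w+\frac k{\sqrt w},\qquad
\frac1{\gamma_k}=\frac{k^2}w+k(k-1)\Big(\frac12+\sqrt{\frac14+\frac1w}\Big).
\]
Both expressions are positive on $(0,\infty)$ and tend to infinity as $w\downarrow0$. Both extend holomorphically to $\mathbb C\setminus(-\infty,0]$ and map the upper half plane into the open lower half plane.

We use the characterization of complete Bernstein functions in \citet[Theorem 6.2]{SSV}. If $f\ge0$ on $(0,\infty)$, $f(0+)=0$, and $f$ has a holomorphic extension to this slit plane that preserves the upper half plane, then
\[
f(w)=bw+\int_{(0,\infty)}\frac{w}{w+u}\,\nu(du)
\]
with $b\ge0$ and $\nu$ a positive measure. This applies to $f=\gamma_k$. The kernel $w$ is a variogram. The kernel $w/(w+u)=\int_0^\infty(1-e^{-vw})ue^{-uv}\,dv$ is a strict variogram, because Gaussian kernels are strictly positive definite. Hence $\gamma_k$ is a variogram. For the sign $+$ it is not linear in $w$, so $\nu\ne0$ and it is strict.
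\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:field}]
Given $(E_k)$, the field $\log W$ is Gaussian, its variogram is $\sum_kE_k\gamma_k$, and $W(s)$ has mean one. For $z_i\ge0$ with $\sum_iz_i=1$, the Gaussian moment formula therefore gives
\begin{equation}\label{eq:mgf}
\E\prod_{i=1}^dW(s_i)^{z_i}
=\E\exp\Big(-\sum_kE_k\sum_{i<j}z_iz_j\gamma_k(s_i,s_j)\Big)
=\prod_{k\ge1}\Big(1+\sum_{i<j}z_iz_j\gamma_k(s_i,s_j)\Big)^{-1}.
\end{equation}
The left side is the moment generating function of $(\log W(s_i)-\log W(s_d))_{i<d}$ under the probability measure $W(s_d)\,dP$, on a set with nonempty interior. So \eqref{eq:mgf} determines $\E f(W(s_1),\dots,W(s_d))$ for every measurable $f\ge0$ that is homogeneous of degree one. The Poisson construction gives
\[
P\big(Z(s_i)\le1/x_i\text{ for all }i\big)=\exp\big(-\E\max_ix_iW(s_i)\big).
\]
This proves max-stability and the form of the margins. It also proves invariance, since \eqref{eq:mgf} depends only on distances.

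Now fix $s\ne t$, and put $a=\pm1/\theta$ with $\theta=\theta_\pm(\|s-t\|)$. Then $a>-1$ and $\gamma_k(s,t)=a^2/(k(k+a))$. By \eqref{eq:mgf} and Euler's product for the gamma function, for $0\le z\le1$,
\[
\E\,W(s)^zW(t)^{1-z}
=\prod_{k\ge1}\frac{k(k+a)}{(k+az)(k+a(1-z))}
=\frac{\Gamma(1+az)\,\Gamma(1+a(1-z))}{\Gamma(1+a)}.
\]
The pair $(\xi_1^a,\xi_2^a)/\Gamma(1+a)$, with $\xi_1,\xi_2$ independent standard exponentials, has the same mixed moments. We may therefore use it to compute the expectations of homogeneous functions. Let $\xi$ be standard exponential. If $a=1/\theta$, then $\min(x\xi_1^a,y\xi_2^a)$ has the law of $(x^{-\theta}+y^{-\theta})^{-1/\theta}\xi^a$. If $a=-1/\theta$, then $\max(x\xi_1^a,y\xi_2^a)$ has the law of $(x^{\theta}+y^{\theta})^{1/\theta}\xi^a$. Since $\E\xi^a=\Gamma(1+a)$, in both cases
\begin{equation}\label{eq:min}
\E\min\big(xW(s),yW(t)\big)=x+y-\E\max\big(xW(s),yW(t)\big)=\Lambda^\pm(x,y\,|\,\theta).
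\end{equation}
This identifies the copula of $(Z(s),Z(t))$.
\end{proof}

Restricting $Z$ to finitely many points proves the Galambos part of Theorem \ref{thm:main}(a) and the first part of (c).

\section{Necessary Conditions}
\begin{proof}[Proof of Theorem \ref{thm:main}(b) and the second part of (c)]
Let $U$ realize $\Theta$ in one of the three models. Define $\Lambda_{ij}$ by \eqref{eq:tail}, including $\Lambda_{ii}(x,y)=\min(x,y)$. As a kernel in $(i,x)$ and $(j,y)$, it is a limit of Gram kernels of indicators, so it is positive semidefinite. By homogeneity,
\[
e^{-(u+v)/2}\Lambda_{ij}(e^u,e^v)=K_{ij}(u-v),\qquad
K_{ij}(z):=\Lambda_{ij}(e^{z/2},e^{-z/2})\le e^{-|z|/2},
\]
and this continuous kernel is also positive semidefinite. Integrate over $(u,v)\in[0,L]^2$, divide by $4L$ and let $L\to\infty$. The matrix $A_{ij}=\frac14\int_\R K_{ij}(z)\,dz$ is then positive semidefinite, with unit diagonal.

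We have $\int_\R\min(e^{z/2}w,e^{-z/2}w')\,dz=4\sqrt{ww'}$. Apply \eqref{eq:min} and \eqref{eq:mgf} to each pair separately, using two points at the appropriate distance. With $\theta=\theta_{ij}$, this gives
\[
A_{ij}=\prod_{k\ge1}\Big(1+\frac{\gamma_k}4\Big)^{-1},\qquad\gamma_k=\frac1{k\theta(k\theta\pm1)}.
\]
Put $c=\pi^2/24$. Since $A$ is the Gram matrix of some unit vectors, there are points $s_i$ with $\|s_i-s_j\|^2=(1-A_{ij})/c$.

Fix a pair, and write $r=\|s_i-s_j\|$ and $T=\frac14\sum_k\gamma_k$. The product formula gives $T/(1+T)\le1-A_{ij}\le T$, that is,
\[
c/T\le r^{-2}\le c/T+c .
\]
For the sign $+$ we have $k^2\theta^2\le1/\gamma_k\le k^2\theta(\theta+1)$. Since $\frac14\sum_kk^{-2}=c<4/9$,
\[
\theta^2\le r^{-2}\le\theta^2+\theta+c\le(\theta+\tfrac23)^2 .
\]
This proves (b). For the sign $-$ we have $k^2\theta(\theta-1)\le1/\gamma_k\le k^2\theta^2$, so
\[
\theta(\theta-1)\le r^{-2}\le\theta^2+c\le(\theta+1)\theta .
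\]
Since $x(x-1)$ is increasing on $[1,\infty)$, this gives $\theta\le\theta_-(r)\le\theta+1$.
\end{proof}

\section{Exact Clayton Quadrants}
In this section $\Theta$ is Euclidean and the sign is $+$. Translate the points so that $s_d=0$. Let $\Sigma_k$ be the covariance matrix of $(G_k(s_i))_{i<d}$, which is positive definite by Lemma \ref{lem:vario}. Let $p$ be the density of $Y=(\log W(s_i))_{i<d}$, and define on $\R^d$
\[
m(\mathbf x)=e^{-x_d}\,p(x_1-x_d,\dots,x_{d-1}-x_d).
\]
The measure with density $m$ gives $\{x_i>x\}$ the mass $e^{-x}\E W(s_i)=e^{-x}$. It gives $\{x_i>x,\,x_j>y\}$ the mass $\E\min(e^{-x}W(s_i),e^{-y}W(s_j))$. By \eqref{eq:min}, this pair survival function and its density are
\begin{equation}\label{eq:Sg}
S_{ij}(x,y)=N^{-1/\theta},\qquad
g_{ij}(x,y)=(1+\theta)e^{\theta(x+y)}N^{-2-1/\theta},
\end{equation}
where $\theta=\theta_{ij}$ and $N=e^{\theta x}+e^{\theta y}$. On the same scale, the Clayton model \eqref{eq:compat} requires $(N-1)^{-1/\theta}$ in place of $N^{-1/\theta}$.

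\subsection{Smoothness of the Density}
\begin{lemma}\label{lem:smooth}
The function $m$ is $C^2$, and for some $B\ge1$,
\begin{equation}\label{eq:B}
|\partial_im|\le Bm,\qquad|\partial_i\partial_jm|\le B^2m\qquad\text{for all }i,j.
\end{equation}
The constant depends only on $d$ and on upper and lower eigenvalue bounds for $\Sigma_1,\dots,\Sigma_{d+2}$. It remains valid if the later terms of $Y$ are replaced by any independent random vector. For the matrices $\lambda\Theta$ with $\lambda\ge1$, one can take $B=O(\lambda^{3/2})$.
\end{lemma}

\begin{proof}
Let $Y'$ be the contribution to $Y$ of the terms $k\le d+2$ in \eqref{eq:W}. The gamma variable $V=\sum_{k\le d+2}E_k$ is independent of the proportions $\omega_k=E_k/V$. Put $\Sigma=\sum_k\omega_k\Sigma_k$ and $b=-\frac12\operatorname{diag}\Sigma$. Given $\omega$ and $V$, the vector $Y'$ is $N(Vb,V\Sigma)$. Integrating out $V$, its density given $\omega$ is
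\[
p_\omega(y)=\text{const}\cdot e^{\langle\Sigma^{-1}b,\,y\rangle}M_\nu(\kappa\Sigma^{-1/2}y),\qquad
M_\nu(w)=\int_0^\infty v^{\nu-1}e^{-v/2-|w|^2/(2v)}\,dv,
\]
where $\kappa^2=2+b^\top\Sigma^{-1}b$ and $\nu=(d+5)/2>2$. The function $M_\nu$ is $C^2$, with
\[
\nabla M_\nu=-wM_{\nu-1},\qquad\nabla^2M_\nu=ww^\top M_{\nu-2}-IM_{\nu-1}.
\]
Integration by parts gives $M_\nu=2(\nu-1)M_{\nu-1}+|w|^2M_{\nu-2}$. Hence $\|\nabla^2M_\nu\|\le M_\nu$. By Cauchy--Schwarz, also $|\nabla M_\nu|^2\le|w|^2M_{\nu-2}M_\nu\le M_\nu^2$.

Let $\sigma>0$ be a lower bound for the eigenvalues of $\Sigma_1,\dots,\Sigma_{d+2}$. Since $|\Sigma^{-1}b|\le\kappa\sigma^{-1/2}$, we obtain
\[
|\nabla p_\omega|\le B_0p_\omega,\qquad\|\nabla^2p_\omega\|\le B_0^2p_\omega,\qquad
B_0=2\sigma^{-1/2}\sup_\omega\big(2+|b|^2/\sigma\big)^{1/2}.
\]
The densities $p_\omega$ are bounded by $\E(2\pi\sigma V)^{-(d-1)/2}<\infty$. We can therefore differentiate under the integral when averaging over $\omega$ and convolving with the law of $Y-Y'$. So $p$ satisfies the same bounds, and \eqref{eq:B} holds with $B=1+\sqrt d\,B_0$.

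For $\lambda\Theta$ the points are $s_i/\lambda$. Put $w=\|s_i-s_j\|^2$. The identity $\int_0^\infty\sqrt u\,\big((u+\alpha)(u+\beta)\big)^{-1}du=\pi/(\sqrt\alpha+\sqrt\beta)$ gives
\[
\gamma_k(s_i/\lambda,s_j/\lambda)=\frac1{\pi k\lambda^3}\int_0^\infty\frac w{w+u}\cdot\frac{\sqrt u}{k^2+u/\lambda^2}\,du .
\]
Each $w/(w+u)$ is a strict variogram. Keeping only $1\le u\le2$ shows that we can take $\sigma\ge c\lambda^{-3}$, with $c>0$ depending on $\Theta$. Also $|b|=O(\lambda^{-2})$. Hence $B_0=O(\lambda^{3/2})$.
\end{proof}

\subsection{Correcting the Pairs}
The next lemma changes the law of each pair without affecting any other pair.

\begin{lemma}\label{lem:correct}
Let $m\ge0$ be a $C^2$ function on $\R^d$ that satisfies \eqref{eq:B} and gives each set $\{x_i>x\}$ the mass $e^{-x}$. Let its pair survival functions be $S_{ij}$, with continuous densities $g_{ij}$. For $i<j$, let $H_{ij}$ be a $C^2$ function on $\R^2$ that vanishes outside $(0,\infty)^2$ and satisfies
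\begin{equation}\label{eq:small}
\|H_{ij}\|_*:=\sup_{x,y}\max\big(|H_{ij}|,|\partial_xH_{ij}|,|\partial_yH_{ij}|,|\partial_x\partial_yH_{ij}|\big)\le\frac1{2d^2B^2}.
\end{equation}
Then
\[
m^*=m+\sum_{i<j}\partial_i\partial_j\big(H_{ij}(x_i,x_j)\,m\big)
\]
is nonnegative, has the same univariate margins as $m$, and has pair survival functions $S_{ij}+H_{ij}g_{ij}$.
\end{lemma}

\begin{proof}
Put $\Phi=H_{ij}m$. The product rule gives $|\partial_i\partial_j\Phi|\le4B^2\|H_{ij}\|_*m$. There are fewer than $d^2/2$ pairs, so $m^*\ge0$.

The functions $\Phi$, $\partial_i\Phi$, $\partial_j\Phi$ and $\partial_i\partial_j\Phi$ are bounded by multiples of $m\,I\{x_i\ge0\}$, and so are integrable. Therefore $\partial_i\partial_j\Phi$ integrates to zero along almost every line in the direction of $x_i$, and likewise of $x_j$. It thus contributes nothing to a margin that omits either coordinate. Its integral over $\{x_i>x,\,x_j>y\}$ equals the integral of $\Phi|_{x_i=x,\,x_j=y}$ over the other coordinates, which is $H_{ij}(x,y)g_{ij}(x,y)$. This holds for almost all $(x,y)$, and then for all by continuity.
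\end{proof}

\begin{proof}[Proof of the Clayton part of Theorem \ref{thm:main}(a), and of Theorem \ref{thm:q}(a)]
Let $x_0>0$ and $q=1-e^{-x_0}$. Choose a smooth function $\zeta$ with values in $[0,1]$, equal to $0$ on $(-\infty,x_0/2]$ and to $1$ on $[x_0,\infty)$, with $|\zeta'|\le4/x_0$. In the notation of \eqref{eq:Sg}, set
\begin{equation}\label{eq:H}
H_{ij}(x,y)=\zeta(x)\zeta(y)\,\frac{(N-1)^{-1/\theta}-N^{-1/\theta}}{g_{ij}(x,y)}
=\zeta(x)\zeta(y)\,h(1/N)\,\frac{e^{-\theta x}+e^{-\theta y}}{1+\theta},
\end{equation}
where $h(w)=((1-w)^{-1/\theta}-1)/w$, and $H_{ij}=0$ wherever $\zeta(x)\zeta(y)=0$.

On the support of $H_{ij}$ we have $N\ge2$. There the first derivatives of $1/N$ are at most $\theta$ in absolute value, and its mixed derivative is at most $\theta^2$. The power series of $h$ has positive coefficients that increase with $1/\theta$. So $h$, $h'$ and $h''$ are bounded on $[0,1/2]$ in terms of a lower bound for $\theta$. It follows that
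\begin{equation}\label{eq:Hbound}
\|H_{ij}\|_*\le C(1+\tmax+1/x_0)^2e^{-\tmin x_0/2},
\end{equation}
where $C$ depends only on a lower bound for $\tmin$.

Suppose that \eqref{eq:small} holds and that $x_0\ge d/\tmin$. Lemma \ref{lem:correct} gives a positive measure $\mu^*$ with $\mu^*(x_i>x)=e^{-x}$ and with pair survival functions $(N-1)^{-1/\theta}$ for $x,y\ge x_0$. The set $\Omega=\{\max_ix_i>x_0\}$ satisfies
\[
\mu^*(\Omega)\le e^{-x_0}+\sum_{i<d}\mu^*(x_i>x_0\ge x_d)
\le e^{-x_0}\Big(1+\sum_{i<d}\big(1-2^{-1/\theta_{id}}\big)\Big)
\le e^{-x_0}\Big(1+\frac d{\tmin}\Big)\le1 .
\]
Let $X$ have law $\mu^*$ on $\Omega$, with the remaining probability at the origin. Put $U_i=1-e^{-X_i}$ if $X_i>x_0$, and otherwise let $U_i$ be an independent uniform variable on $[0,q]$. Each $U_i$ is uniform on $[0,1]$, and \eqref{eq:compat} holds.

For fixed $\Theta$, both suppositions hold once $x_0$ is large, by \eqref{eq:Hbound}. This proves Theorem \ref{thm:main}(a). For $\lambda\Theta$, take $x_0=12\log\lambda/(\lambda\tmin)$. Then \eqref{eq:Hbound} is $O(\lambda^2\lambda^{-6})$, while $B^2=O(\lambda^3)$. Also $x_0\ge d/(\lambda\tmin)$ for large $\lambda$. Since $q\le x_0$, Theorem \ref{thm:q}(a) follows.
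\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Theorems \ref{thm:main}(a) and \ref{thm:q}(a) show that (i) implies (ii), (iii) and (iv). Conversely, suppose that along some sequence $\lambda\to\infty$, each $\lambda\Theta$ is Galambos compatible or $q$-compatible for some $q$. Theorem \ref{thm:main}(b), after division by $\lambda$, gives Euclidean matrices within $2/(3\lambda)$ of $\Theta$. A limit of variograms is a variogram, so $\Theta$ is Euclidean. This proves the reverse implications and the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:gap}]
Write $\gamma_k(\theta)=1/(k\theta(k\theta+1))$. Each $\Sigma_k$ is a linear function of the numbers $\gamma_k(\theta_{ij})$, and it is positive definite at $\Theta$. Fix $J\ge d+2$. For $\Theta'$ in a neighborhood of $\Theta$ that depends on $J$, we may therefore use $\Theta'$ in the terms $k\le J$ of $Y$ and keep $\Theta$ in the others. Call the resulting density $\tilde m$. By Lemma \ref{lem:smooth}, it satisfies \eqref{eq:B} with $B$ independent of $J$ and $\Theta'$, provided the neighborhoods are small enough.

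Fix a pair, with parameters $\theta$ and $\theta'$. As in \eqref{eq:mgf}, its survival function $\tilde S$ under $\tilde m$ can be computed from the two-point construction. In that construction, replace the terms $k>J$ by one independent $N(-v,2v)$ variable. Let $S_v$ be the resulting survival function and $g_v$ its density. Put
\[
V=\sum_{k>J}E_k\gamma_k(\theta'),\qquad\tilde V=\sum_{k>J}E_k\gamma_k(\theta).
\]
Then $\tilde S=\E S_{\tilde V}$, with density $\tilde g=\E g_{\tilde V}$. The functions \eqref{eq:Sg} for $\theta'$ are $S=\E S_V$ and $g=\E g_V$.

The heat equation gives $\partial_vS_v=(\partial_x^2+\partial_x)S_v$, and homogeneity gives $(\partial_x+\partial_y)S_v=-S_v$. Hence $\partial_vS_v=-g_v$, and in the same way $\partial_vg_v=-\partial_x\partial_yg_v$. Enlarging $B$ if necessary, Lemma \ref{lem:smooth} for two points shows that every $g_v$ satisfies \eqref{eq:B}. So $g$ and $\tilde g$ do too, and $e^{-B^2v}\le g_v/g_0\le e^{B^2v}$. Therefore
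\[
S-\tilde S=\E\int_V^{\tilde V}g_v\,dv
\]
and its derivatives $\partial_x$, $\partial_y$ and $\partial_x\partial_y$ are bounded in absolute value by $\varepsilon_Jg_0$, where
\[
\varepsilon_J=B^2\,\E\big[(V+\tilde V)e^{B^2(V+\tilde V)}\big].
\]
Since $V+\tilde V\le C\sum_{k>J}E_k/k^2$, we have $\varepsilon_J\to0$ uniformly in $\Theta'$. For the same reason, $g$ and $\tilde g$ are within a factor $2$ of $g_0$ when $J$ is large.

Let $H$ be the function \eqref{eq:H} for $\theta'$, and set
\[
\tilde H=\zeta(x)\zeta(y)\,\frac{S-\tilde S}{\tilde g}+H\,\frac g{\tilde g}.
\]
Then $\tilde S+\tilde H\tilde g$ is the Clayton survival function for $x,y\ge x_0$. For $x_0\ge1$, the product rule gives $\|\tilde H\|_*\le C_B(\varepsilon_J+\|H\|_*)$. Choose $J$ large, then $\Theta'$ in the corresponding neighborhood, and then $x_0$ large. Lemma \ref{lem:correct} applies to $\tilde m$, and the construction of $U$ is as before. For the last claim, start from three collinear points and slightly decrease the similarity of the outer two.
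\end{proof}

\section{The Quadrant Is Necessary}
\begin{proof}[Proof of Theorem \ref{thm:q}(b)]
The pair laws at short lags force the scores to be almost linear in the index. We show that the pair laws at long lags require more curvature than this allows.

Index the variables by $-12,\dots,12$, and put $L=\log\lambda$. Suppose that $U$ realizes $\lambda\Theta$ at the level $q=L/(5\lambda)$. Let $Y_i=-\lambda\log(1-U_i)$, and work with the measure $\mu=\lambda P$. Each $Y_i$ has $\mu$-density at most $1$. All implied constants below are absolute, and $\lambda$ is large.

Since $-\lambda\log(1-q)\le L/4$, equation \eqref{eq:compat} applies to thresholds $x,y\in[L/4,3L]$. With $\ell=|i-j|$, it gives $P(Y_i>x,Y_j>y)=e^{-f_\ell(x,y)/\lambda}$, where
\[
f_\ell(x,y)=\ell\log(e^{x/\ell}+e^{y/\ell}-1).
\]
Writing $\epsilon=L^2e^{-L}$, we obtain
\begin{equation}\label{eq:expand}
\mu(Y_i>x)=\lambda-x+O(\epsilon),\qquad
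\mu(Y_i>x,Y_j>y)=\lambda-f_\ell(x,y)+O(\epsilon).
\end{equation}
In particular,
\begin{equation}\label{eq:jump}
\mu(Y_i>x,\,Y_j\le y)\le\ell e^{-(x-y)/\ell}+O(\epsilon).
\end{equation}
Next write
\[
f_\ell(x,y)=\frac{x+y}2+\ell\log\Big(2\cosh\frac{x-y}{2\ell}\Big)-D_\ell(x,y).
\]
The remainder is $D_\ell=-\ell\log\big(1-1/(e^{x/\ell}+e^{y/\ell})\big)$, so
\begin{equation}\label{eq:D}
\frac{\ell}{e^{x/\ell}+e^{y/\ell}}\le D_\ell(x,y)\le\ell e^{-\max(x,y)/\ell}.
\end{equation}

For $x,z\in[L/4,3L]$ and $y=(x+z)/2$, define the event
\[
\mathcal B_{i,\ell}(x,z)=\{Y_{i-\ell}>x,\;Y_i\le y,\;Y_{i+\ell}>z\}\cup\{Y_{i-\ell}\le x,\;Y_i>y,\;Y_{i+\ell}\le z\}.
\]
Let $I_1,I_2,I_3$ indicate $Y_{i-\ell}>x$, $Y_i>y$ and $Y_{i+\ell}>z$. The indicator of this event is $I_1I_3+I_2-I_1I_2-I_2I_3$, so its measure is determined by the pairs. When we substitute \eqref{eq:expand}, the linear terms and the $\cosh$ terms cancel, leaving
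\begin{equation}\label{eq:bend}
\mu\big(\mathcal B_{i,\ell}(x,z)\big)=D_{2\ell}(x,z)-D_\ell(x,y)-D_\ell(y,z)+O(\epsilon).
\end{equation}
For $\mathcal B=\mathcal B_{0,12}(L,L)$, this and \eqref{eq:D} give
\begin{equation}\label{eq:lower}
\mu(\mathcal B)\ge12e^{-L/24}-O(e^{-L/12}).
\end{equation}
Put $\eta=e^{-L/18}$. We now show in three steps that $\mu(\mathcal B)=O(\eta)$.

First, let $\mathcal G$ be the event that all the $Y_j$ lie in $(L/3,2L]$. Every index is within $12$ of $0$ and of one endpoint. On $\mathcal B$, one of those two variables exceeds $L$ and the other does not. So \eqref{eq:jump} gives
\[
\mu(\mathcal B\setminus\mathcal G)=O\big(e^{-(2L/3)/12}+e^{-L/12}\big)=O(\eta).
\]

Second, let $b_i=Y_{i-1}-2Y_i+Y_{i+1}$ for $|i|\le11$. Consider the pairs $u,v>0$ with $u+v<\eta$, a set of area $\eta^2/2$. If $b_i>\eta$, then $\mathcal B_{i,1}(x,z)$ occurs at $(x,z)=(Y_{i-1}-u,Y_{i+1}-v)$ for all such pairs. If $b_i<-\eta$, it occurs at $(Y_{i-1}+u,Y_{i+1}+v)$. On $\mathcal G$ these points lie in $[L/3-1,2L+1]^2$. Fubini's theorem, \eqref{eq:D} and \eqref{eq:bend} give
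\[
\mu\big(\mathcal G\cap\{|b_i|>\eta\}\big)
\le\frac2{\eta^2}\iint_{[L/3-1,\,2L+1]^2}\big(2e^{-\max(x,z)/2}+O(\epsilon)\big)\,dx\,dz
=O(\eta^{-2}e^{-L/6})=O(\eta).
\]

Third, suppose that $|b_i|\le\eta$ for all $i$. Then
\[
|Y_{-12}-2Y_0+Y_{12}|=\Big|\sum_{|i|\le11}(12-|i|)b_i\Big|\le144\eta .
\]
On $\mathcal B$, the level $L$ lies between $Y_0$ and $(Y_{-12}+Y_{12})/2$. Hence $|Y_0-L|\le72\eta$, and this event has measure at most $144\eta$.

The three steps give $\mu(\mathcal B)=O(e^{-L/18})$, which contradicts \eqref{eq:lower} for large $L$. So $\lambda\Theta$ is not compatible at the level $L/(5\lambda)$, nor at any lower level.
\end{proof}

\end{document}
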